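# A classification of the families of spectral cut–offs that can be cross–validated

Claude

*Autonomous unpublished manuscript*

This paper determines the countable families of commuting projections from which leave–one–out cross–validation selects an asymptotically best member, uniformly in the signal and the noise. The data are $n\ge2$ independent unbiased observations of an element of a Hilbert space. The noise is only assumed to have a bounded covariance operator, which is unknown. Every infinite family is of one of three types. Families of the first type split into boundedly many nested families on boundedly many pieces of the spectrum, and the worst–case regret at oracle loss $D$ is of exact order $\sqrt D\log D$. For the second type, cross–validation is asymptotically optimal for Gaussian noise, but not for all noise of bounded covariance. For the third type no estimator is asymptotically optimal, even for Gaussian noise. The positive result extends to unbounded covariances under a growth condition, and is applied to deconvolution when the characteristic function of the errors decreases monotonically and not too rapidly.

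## 1. Introduction

Mair (1994) considered the estimation of an element $f$ of a Hilbert space from independent unbiased observations of smoothed versions of $Kf$. His estimator combines an approximate identity with a spectral cut–off, and the two parameters are chosen by cross–validation. He suggested extending the search to a whole template of approximate identities. No optimality was proved, and this leaves a basic question: which templates can be searched successfully?

The known answers are sufficient conditions, of two kinds. The first kind requires a single, ordered parameter (cf. Stone, 1984; Li, 1987; Kneip, 1994; Bellec, Yang, 2020). In particular, Kneip obtained an oracle inequality whose remainder depends neither on the dimension nor on the size of the family, for independent sub–Gaussian errors of known variance.

The second kind allows larger families, with a remainder that grows with the size of the family or of the sample (cf. Baraud, 2000; Cavalier, Golubev, Picard, Tsybakov, 2002; Dalelane, 2005; Lerasle, Magalhães, Reynaud–Bouret, 2016). Both kinds use independent coordinates with higher moments, or the special structure of density estimation. For repeated measurements with only a finite variance, Harrach, Jahn, Potthast (2020) proved convergence of the discrepancy principle. No necessary and sufficient condition on the template appears to be known.

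This paper gives such conditions for templates of spectral cut–offs. For noise of bounded covariance, ordering is necessary as well as sufficient, up to finite partitions of the template and of the spectrum. For Gaussian noise of arbitrary bounded covariance the condition is weaker, and cross–validation succeeds whenever any estimator does. The constants depend neither on $n$ nor on the dimension.

The conditions involve two patterns, which also underlie the star number of Hanneke, Yang (2015). Lemma 2.1 is in essence a theorem of Atminas (2022) on bipartite graphs, and a short proof is included. The logarithm in the regret comes from the Rademacher–Menshov inequality, and its necessity from the classical example based on the Hilbert matrix (cf. Kashin, Saakyan, 1989). The decoupling step follows de la Peña, Montgomery–Smith (1995).

The classification concerns projections, and the worst case over all noise satisfying a covariance bound. For smooth filters, and for the reconstruction error when $K^{-1}$ is unbounded, only sufficient conditions are obtained. Section 2 states the classification and proves the upper bounds, and Section 3 proves the lower bounds. Section 4 treats two–parameter families, monotone filters and deconvolution.

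## 2. A general method

By the spectral theorem, write $K=U^*M_hU$, where $U$ is unitary onto $L^2(S,\mu)$ and $\mu$ is $\sigma$–finite. If the scalars are complex, $\langle\cdot,\cdot\rangle$ denotes the real part of the inner product. Sets which differ by a null set are identified. A *template* $\mathcal T$ is a countable family of measurable subsets of $S$.

The data are independent random functions $y_j=\theta+\xi_j$, $1\le j\le n$, where $n\ge2$ and $\theta\in L^2$. They are square integrable on each member of $\mathcal T$. For every $u\in L^2$ supported in a finite union of members, it is assumed that

$$\mathbb E\langle u,\xi_j\rangle=0,\qquad \mathbb E\langle u,\xi_j\rangle^2\le\int v|u|^2d\mu. \tag{2.1}$$

If the observations of $Kf$ have covariance at most $\tau$, one may take $\theta=UKf$ and $v=\tau$. Division by $h$ gives $\theta=Uf$ and $v=\tau/h^2$. Except in Theorems 2.2 and 4.1, $v$ is a constant $\tau$.

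A bar denotes the average over $j$. The estimator $1_I\bar y$ has loss

$$L(I)=\|1_{I^c}\theta\|^2+N(I),\qquad N(I)=\|1_I\bar\xi\|^2,$$

and $L_*=\inf_{I\in\mathcal T}L(I)$. The cross–validation score is

$$M(I)=\|1_I\bar y\|^2-\frac2{n(n-1)}\sum_{j\ne l}\langle1_Iy_j,y_l\rangle. \tag{2.2}$$

For $\theta=UKf$, this is the score (2.10) of Mair (1994) when a spectral cut–off is used and the approximate identity consists of projections.

Let $\hat I$ minimize $M$. Since the infimum need not be attained, any measurable choice whose score is within $\tau/n$ of it is allowed. If there is none, the loss is taken to be infinite.

DEFINITION 2.1 *The regret $\rho(D)$ of an estimator $\hat\theta$ is the infimum of the $r\ge0$ such that*

$$\mathbb P\{L_*\le D\tau/n,\ \ \|\hat\theta-\theta\|^2>L_*+r\tau/n\}\le1/10$$

*for all $\theta$ and all noise satisfying (2.1). The regret $\rho^G(D)$ is defined in the same way for Gaussian noise only.*

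Asymptotic optimality means here that the regret is $o(D)$ as $D\to\infty$.

DEFINITION 2.2 *Members $I_1,\dots,I_m$ of $\mathcal T$ and disjoint cells $G_1,\dots,G_m$ of positive measure form*

(i) *an isolating pattern of size $m$, if each $I_i$ contains $G_i$ and is disjoint from the other cells;*

(ii) *an omitting pattern of size $m$, if each $I_i$ is disjoint from $G_i$ and contains the other cells.*

DEFINITION 2.3 *The order of $\mathcal T$ is the least $k$ with the following property. For every finite subfamily, there is a partition of the subfamily into at most $k$ classes, and of $S$ into at most $k$ measurable pieces, such that the traces of each class on each piece are nested.*

THEOREM 2.1 *Let $\mathcal T$ be infinite, $v=\tau$ and $n\ge2$. Exactly one of the following holds.*

(i) *Patterns of both kinds have bounded size. This is equivalent to $\mathcal T$ having finite order $k$. For $0<\varepsilon<1$ and $x>0$,*

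$$\mathbb P\{L(\hat I)>(1+\varepsilon)L_*+x\tau/n\}\le\frac{C\log^2(2/\varepsilon)}{\varepsilon x}, \tag{2.3}$$

*and the regret of cross–validation satisfies*

$$c\sqrt D\log D\le\rho(D)\le C\sqrt D\log D,\qquad D\ge D_0. \tag{2.4}$$

*The positive constants $c,C,D_0$ depend only on $k$.*

(ii) *Isolating patterns have size at most some $\ell$, and omitting patterns have unbounded size. Then cross–validation satisfies*

$$\rho^G(D)\le C\sqrt{D\log D},\qquad \rho(D)\ge3D-4,\qquad D\ge D_0,$$

*where $C,D_0$ depend only on $\ell$. If $n=2$, every estimator has $\rho(D)\ge D/4$.*

(iii) *Isolating patterns have unbounded size. Then every estimator has $\rho^G(1)=\infty$.*

*The lower bounds hold with identically distributed observations, and with $\tau$ known.*

The proof begins with the equivalence in (i).

LEMMA 2.1 *A template of order $k$ has no pattern of size greater than $k^2$. Conversely, if no pattern has size greater than $\ell$, the order is bounded by a function of $\ell$.*

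PROOF. In a pattern of size greater than $k^2$, two members lie in the same class while their cells meet the same piece. Their traces on that piece are not nested.

For the converse, take a finite subfamily, and replace $S$ by the finite set of its atoms of positive measure. Let $a$ and $b$ be the largest sizes of isolating and omitting patterns. Use induction on $a+b$; "bounded" will mean bounded in terms of $a+b$. Two incomparable members give a pattern of size two of each kind, so the family is nested unless $a,b\ge2$.

Three observations are needed. First, bounded order is preserved when boundedly many subfamilies, or boundedly many subsets of $S$, are put together. This follows by taking common refinements.

Second, a union of members is the union of at most $a$ of them, and an intersection of members is the intersection of at most $b$ of them. Indeed, an irredundant representation gives a pattern.

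Third, if the members $I,J$ are incomparable, the traces of the family on $I\setminus J$ have bounded order. To see this, choose $z\in J\setminus I$. An isolating pattern on $I\setminus J$, formed by members not containing $z$, is enlarged by adding $J$ and $z$. An omitting pattern on $I\setminus J$, formed by members containing $z$, is enlarged by adding $I$ and $z$. So the induction hypothesis applies to both subfamilies.

Now define increasing unions of members $X_0=\emptyset,X_1,\dots$, until all members are covered.

Suppose some member is incomparable with $X_i$. Let $X_{i+1}$ be the union of $X_i$ and all such members. Then $X_{i+1}\setminus X_i$ is covered by at most $a$ sets $I\setminus X_i$, with $I$ incomparable with $X_i$. For each of them there is a member $J\subset X_i$ not contained in $I$. Since $I\setminus X_i\subset I\setminus J$, the traces on the layer $X_{i+1}\setminus X_i$ have bounded order.

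Otherwise, let $X_{i+1}=J$ be a minimal member strictly containing $X_i$. Every member is then contained in $X_i$, contains $J$, or is incomparable with $J$. The points of $J$ missed by members of the last kind are covered by at most $b$ sets $J\setminus I$, with $I$ of that kind. On the rest of the layer all traces are empty or full. So the order on this layer is again bounded.

In both cases, a member not containing $X_i$ is contained in $X_{i+1}$. Hence, after adding two empty layers at the end, every member satisfies $X_i\subset I\subset X_{i+2}$ for some $i$. Among the even–numbered layers it therefore has one exceptional layer, contains the earlier ones, and misses the later ones.

Number the pieces and the classes of each even layer. Merge pieces with the same number, and give each member the class number it has in its exceptional layer. Two members with the same number then have nested traces on each merged piece, whether their exceptional layers agree or not. Thus the order is bounded on the union of the even layers. The odd layers are treated in the same way. ∎

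To compare the score with the loss, put

$$Z(I)=\langle1_I\theta,\bar\xi\rangle,\qquad W(I)=\frac1{n(n-1)}\sum_{j\ne l}\langle1_I\xi_j,\xi_l\rangle.$$

Expanding (2.2) gives

$$M(I)=L(I)-\|\theta\|^2-2Z(I)-2W(I). \tag{2.5}$$

Let $\mathcal E(\varepsilon,t)$ be the event that, for all $I,J\in\mathcal T$,

$$|W(I)|\le\varepsilon(L(I)+t),\qquad|Z(I)-Z(J)|\le\varepsilon(L(I)+L(J)+t).$$

On this event, $M(I)-M(J)$ differs from $L(I)-L(J)$ by at most $4\varepsilon(L(I)+L(J))+6\varepsilon t$. If $\varepsilon\le1/8$, it follows that $M$ is bounded below and

$$L(\hat I)\le(1+16\varepsilon)L_*+12\varepsilon t+2\tau/n. \tag{2.6}$$

The next lemma is a maximal inequality in which the dimension does not appear. Each set is approximated from inside, so the error of approximation involves only noise which is already counted in its loss.

LEMMA 2.2 *Let $\mathcal F$ be a countable family of order at most $k$. Let $u$ and $\zeta$ be square integrable on its members, with $u$ nonrandom. Suppose that $\|1_{I\setminus J}u\|^2\le r$ for all $I,J\in\mathcal F$, and that $\mathbb E\langle g,\zeta\rangle^2\le\kappa\|g\|^2$ for $g$ supported in a finite union of members. For $0<\delta\le1/2$, let*

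$$X=\sup_{I,J\in\mathcal F}\Big(|\langle(1_I-1_J)u,\zeta\rangle|-\delta\sqrt r\,(\|1_I\zeta\|+\|1_J\zeta\|)\Big)_+ .$$

*Then $\mathbb EX^2\le C_k\,\kappa r\log^2(1/\delta)$.*

PROOF. By monotone convergence, assume that $\mathcal F$ is finite. Fix a class and a piece, and let $B_0$ be the smallest of the nested traces. Call $\|1_{B\setminus B_0}u\|^2$ the mass of a trace $B$. It is at most $r$.

Let $d$ be the least integer with $2^d\ge(k/\delta)^2$. For $1\le i\le2^d$, let $B_i$ be the smallest trace of mass at least $ir2^{-d}$, or the largest trace if there is none. The trace $B$ of a member $I$ contains some $B_i$ with $\|1_{B\setminus B_i}u\|^2\le r2^{-d}$. By the Cauchy–Schwarz inequality,

$$|\langle1_{B\setminus B_0}u,\zeta\rangle|\le\max_i|\langle1_{B_i\setminus B_0}u,\zeta\rangle|+\frac\delta k\sqrt r\,\|1_I\zeta\|. \tag{2.7}$$

Each $B_i\setminus B_0$ is a disjoint union of dyadic blocks $B_{(j+1)2^l}\setminus B_{j2^l}$, at most one for each level $0\le l\le d$. The blocks of one level are disjoint, and their total mass is at most $r$. Hence the maximum in (2.7) has second moment at most $(d+1)^2\kappa r$.

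If $B_0,B_0'$ are the smallest traces of two classes on the same piece, then $\langle(1_{B_0}-1_{B_0'})u,\zeta\rangle$ has second moment at most $2\kappa r$. Summing over the pieces bounds $X$ by a sum of such variables and of the maxima in (2.7). The number of terms depends only on $k$. ∎

Adding the empty set does not increase the order. So the lemma also bounds $|\langle1_Iu,\zeta\rangle|$ over the members with $\|1_Iu\|^2\le r$.

The following result allows $v$ to be unbounded.

THEOREM 2.2 *Let $\mathcal T$ have order $k$, and assume (2.1). Let $\nu:\mathcal T\to[0,\infty)$ be nonrandom, and let $v^*(r)$ be the essential supremum of $v$ on the union of the members with $\nu(I)\le r$. Let $0<\varepsilon\le1/2$ and $t>0$. Then, for all $I,J\in\mathcal T$,*

$$\begin{aligned}|W(I)|&\le\varepsilon(N(I)+\nu(I)+t),\\|Z(I)-Z(J)|&\le\varepsilon(L(I)+L(J)+\nu(I)+\nu(J)+t),\end{aligned} \tag{2.8}$$

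*except on an event of probability at most*

$$\Delta=C_k\frac{\log^2(1/\varepsilon)}{\varepsilon^2}\sum_{i\ge0}\frac{v^*(2^it)}{n2^it}. \tag{2.9}$$

PROOF. Put $\delta=\varepsilon/64$, and let $r$ range over $t,2t,4t,\dots$. The constant in $\Delta$ is increased when necessary.

Apply Lemma 2.2, with $u=\theta$, $\zeta=\bar\xi$ and $\kappa=v^*(r)/n$, to the members satisfying $\|1_{I^c}\theta\|^2+\nu(I)\le r$. By Chebyshev's inequality, $X\le\delta r$ for every $r$, except with probability $\Delta$. Given $I,J$, take the least $r\ge L(I)+L(J)+\nu(I)+\nu(J)+t$. Then $|Z(I)-Z(J)|\le3\delta r$, which proves the second inequality.

For the first, let $\omega_1,\dots,\omega_n$ be independent fair signs, independent of the data, and put

$$\xi^\pm=\frac1n\sum_{j:\ \omega_j=\pm1}\xi_j .$$

Condition on the signs and on $\xi^+$. Apply Lemma 2.2, with $u=\xi^+$ and $\zeta=\xi^-$, to the members satisfying $\|1_I\xi^+\|^2+\nu(I)\le r$. As before, except with probability $\Delta$, for all $I$,

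$$|\langle1_I\xi^+,\xi^-\rangle|\le4\delta\big(\|1_I\xi^+\|^2+\|1_I\xi^-\|^2+\nu(I)+t\big).$$

The two squared norms add up to $N(I)-2\langle1_I\xi^+,\xi^-\rangle$. Hence

$$|\langle1_I\xi^+,\xi^-\rangle|\le8\delta(N(I)+\nu(I)+t). \tag{2.10}$$

Now observe that

$$4\langle1_I\xi^+,\xi^-\rangle=\frac{n-1}nW(I)-Q,\qquad Q=\frac1{n^2}\sum_{j\ne l}\omega_j\omega_l\langle1_I\xi_j,\xi_l\rangle. \tag{2.11}$$

Given the data, $Q$ has mean zero and satisfies $\mathbb EQ^4\le81(\mathbb EQ^2)^2$ (Bonami, 1970). Unless $Q$ vanishes, it therefore takes each sign with conditional probability at least

$$\frac{(\mathbb E|Q|)^2}{4\,\mathbb EQ^2}\ge\frac{(\mathbb EQ^2)^2}{4\,\mathbb EQ^4}\ge\frac1{324}.$$

Suppose the data violate the first inequality of (2.8) for some $I$. With conditional probability at least $1/324$, $QW(I)\le0$. Then $|\langle1_I\xi^+,\xi^-\rangle|\ge|W(I)|/8$, and (2.10) fails. So such data have probability at most $324\Delta$. ∎

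For $v=\tau$ and $\nu=0$, the sum in (2.9) is at most $2\tau/(nt)$, and (2.8) implies $\mathcal E(\varepsilon,t)$. Use (2.6) with $\varepsilon/16$ in place of $\varepsilon$, and with $t=2x\tau/(3\varepsilon n)$. This gives (2.3) for $x\ge4$, and smaller $x$ are covered by increasing $C$. The upper bound in (2.4) follows by taking $\varepsilon=D^{-1/2}\log D$ and $x$ a large multiple of $\sqrt D\log D$.

For Gaussian noise, the omitting patterns do no harm.

THEOREM 2.3 *Let the noise be Gaussian, with $v=\tau$, and let isolating patterns have size at most $\ell$. For $0<\varepsilon\le1$ and $x\ge2$, the event $\mathcal E(\varepsilon,x\tau/n)$ fails with probability at most $C_\ell\,\varepsilon^{-2}x^{-1}\log x$.*

PROOF. It suffices to treat finite templates, with $\tau/n=1$. On the atoms of positive measure, the template has Vapnik–Chervonenkis dimension at most $\ell$, since a shattered set carries an isolating pattern. The same bound holds for the family of complements.

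Such a family is covered by $e(\ell+1)(2e/z)^\ell$ balls of radius $z$ in $L^1$ of any probability measure (Haussler, 1995). Let $\zeta$ be centred Gaussian with covariance at most $2$. The entropy bound of Dudley (1967) and Gaussian concentration give

$$\mathbb E\max_I\langle1_Iu,\zeta\rangle^2\le C_\ell\,r\log(2R/r) \tag{2.12}$$

for any subfamily on which $\|1_Iu\|^2\le r$, provided $R\ge\max(r,\|u\|^2)$.

Put $\varpi(s)=\mathbb E|\bar\xi(s)|^2$ and $\nu(B)=\int_B\varpi\,d\mu$. For $r\ge2$, let $\mathcal F_r$ consist of the members with $\mathbb EL(I)\le r$, and let $E$ be their union. Since $E$ is the union of at most $\ell$ of them, $\nu(E)\le\ell r$. All maxima below are over $\mathcal F_r$.

By (2.11), $W(I)$ is the average over the signs of $\frac{4n}{n-1}\langle1_I\xi^+,\xi^-\rangle$. Similarly, $N(I)-\nu(I)$ is the average of $\langle1_I(\bar\xi+\bar\xi'),\bar\xi-\bar\xi'\rangle$ over an independent copy $\bar\xi'$. In each case the two factors are independent Gaussian elements, given the signs. Condition on the first factor, and apply (2.12) to its restriction $u$ to $E$, with both parameters equal to $\|u\|^2$. Jensen's inequality gives

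$$\mathbb E\max W(I)^2+\mathbb E\max(N(I)-\nu(I))^2\le C_\ell\,r.$$

Next, $Z(I)=Z(E)-Z(E\setminus I)$. Let $B$ be the part of $E$ where $|\theta|^2\le r^2\varpi$. Then $\|1_B\theta\|^2\le\ell r^3$ and $\|1_{B\setminus I}\theta\|^2\le r$. So (2.12) gives $\mathbb E\max Z(B\setminus I)^2\le C_\ell\,r\log r$.

The remaining set $G=E\setminus(B\cup I)$ has $\nu(G)\le r^{-2}\|1_G\theta\|^2\le1/r$. Hence, with $0/0=0$,

$$Z(G)^2\le r\|1_G\bar\xi\|^2\le r^{1/2}\Big(\int_E|\bar\xi|^4\varpi^{-1}d\mu\Big)^{1/2}.$$

The right side does not depend on $I$. Since $\mathbb E|\bar\xi(s)|^4\le3\varpi(s)^2$, its expectation is at most $\sqrt{3\ell}\,r$.

Thus the maximum of $|W(I)|+|N(I)-\nu(I)|+|Z(I)-Z(J)|$ has second moment at most $C_\ell\,r\log r$. Except with the stated probability, it is at most $\varepsilon r/4$ for every $r=2^ix$, $i\ge0$. Taking the least such $r\ge\mathbb EL(I)+x$ shows that $\mathbb EL(I)+x\le2(L(I)+x)$. Both inequalities defining $\mathcal E(\varepsilon,x)$ follow. ∎

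The upper bound in Theorem 2.1 (ii) follows from (2.6), with $x=D$ and $\varepsilon$ a large multiple of $(\log D/D)^{1/2}$.

## 3. Limits of the method

This section completes the proof of Theorem 2.1. By scaling, let $\tau=n$. The cells may be taken of finite measure, and $e_i$ denotes the normalized indicator of $G_i$.

PROOF OF (iii). This is the familiar obstruction to ideal selection (cf. Donoho, Johnstone, 1994). Take an isolating pattern of size $m>100$, and put $T^2=\log(m/100)$. Let $\xi_j=\sqrt n\sum_ig_{ji}e_i$, where the $g_{ji}$ are independent standard normal variables.

The likelihood ratio $\Lambda_i$ of $\theta=Te_i$ to $\theta=0$ has $\mathbb E_0\Lambda_i^2=e^{T^2}$. The events $\|\hat\theta-Te_i\|^2<T^2/2$ are disjoint. So their probabilities under the respective signals add up to at most

$$\mathbb E_0\max_i\Lambda_i\le(me^{T^2})^{1/2}=m/10 .$$

For some $i$, the loss is therefore at least $T^2/2$ with probability at least $9/10$. For the same signal, $L(I_i)$ is a squared standard normal variable, so $L_*\le1$ with probability greater than $2/3$. Now let $m\to\infty$. ∎

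The lower bounds for cross–validation use the following noise. Let $\zeta$ be symmetric, with covariance at most $1$. Let $\xi_j$ equal $n$ times an independent copy of $\zeta$ with probability $1/n$, and zero otherwise. Then (2.1) holds. With probability at least $1/e$, exactly one observation is perturbed. Given this event, $W=0$ and $\bar\xi$ is distributed as $\zeta$.

PROOF OF THE LOWER BOUNDS IN (ii). Put $T^2=4D$, and take an omitting pattern indexed by $0,1,\dots,m$, where $m\ge T^2$. Only the cells $G_1,\dots,G_m$ are used, so $I_0$ contains all of them. Let $i^*$ be uniform on $\{1,\dots,m\}$.

Take $\theta=T\sum_{i\ge1}e_i$ and $\zeta=\pm\frac T2e_{i^*}$. With probability at least $1/(2e)>1/10$, exactly one observation is perturbed and the sign is negative. Writing $\phi_i(I)=\|1_Ie_i\|^2$, (2.5) then becomes

$$M(I)=\frac{T^2}4\phi_{i^*}(I)-T^2\sum_{i\ne i^*}\phi_i(I).$$

This is minimized by $I_{i^*}$. Hence $\phi_{i^*}(\hat I)\le4/T^2$ and $L(\hat I)\ge4D-4$, whereas $L_*\le L(I_0)=D$.

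Now let $n=2$, and consider any estimator. Take $\theta=T\sum_{i\ge1}\beta_ie_i$, with $\beta$ uniform on $\{0,1\}^m$. Let each $\xi_j$ be zero with probability $1/2$, and otherwise an independent copy of $\pm Te_{i^*}$. With probability $1/4$, exactly one observation is perturbed, and its coordinate $i^*$ is changed from $0$ to $T$ or from $T$ to $0$. Given this event and the data, $\beta_{i^*}$ is uniform on $\{0,1\}$.

If $\beta_{i^*}=0$, then $L_*=L(I_{i^*})=0$. If $\beta_{i^*}=1$, then $L_*\le L(I_0)=D$. When $\langle\hat\theta,e_{i^*}\rangle\ge T/4$, the loss exceeds $L_*$ by at least $D/4$ in the first case. Otherwise it exceeds $L_*$ by at least $5D/4$ in the second. So, for some $\beta$, an excess of at least $D/4$ occurs together with $L_*\le D$ with probability at least $1/8$. ∎

PROOF OF THE LOWER BOUND IN (i). Let $m=\lfloor D\rfloor$. Among more than $km^k$ distinct members, some class has more than $m$ distinct traces on some piece. So there are members $I_0,\dots,I_m$ and cells $G_1,\dots,G_m$ such that $I_j$ contains $G_i$ for $i\le j$, and is disjoint from it for $i>j$.

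Put $g(d)=\sqrt m/d$ for integers with $\sqrt m\le|d|\le m$, and $g(d)=0$ otherwise. The partial sums of $\sum_d d^{-1}\sin dx$ are uniformly bounded. Hence convolution with $g$ has norm at most $C_0\sqrt m$ on $\ell^2$, for an absolute constant $C_0$.

Let $i^*$ be uniform on the integers in $(m/2,m]$. Given $i^*$, let $\beta_1,\dots,\beta_m$ be independent signs with means $g(i^*-i)$. For real numbers $u_i$,

$$\mathbb E\Big(\sum\beta_iu_i\Big)^2\le\sum u_i^2+\frac2m\|g*u\|^2\le(1+2C_0^2)\sum u_i^2 .$$

So $\zeta=\pm b\sum\beta_ie_i$ has covariance at most $1$, where $b^2=1/(1+2C_0^2)$. Take

$$\theta=a\sum e_i,\qquad a^2=b^2-\eta,\qquad\eta=\frac{b^2\log m}{4\sqrt m}.$$

Consider the event that exactly one observation is perturbed, with positive sign. It has probability at least $1/(2e)$. On this event, with $\pi(I)=\sum_i\|1_Ie_i\|^2$, every member satisfies

$$L(I)=a^2m+\eta\pi(I),\qquad M(I)=\eta\pi(I)-2Z(I). \tag{3.1}$$

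In particular, $L_*=L(I_0)=a^2m\le D$.

Given $i^*$, the sum $\sum_{i\le i^*}\beta_i$ has mean $(\frac12+o(1))\sqrt m\log m$ and variance at most $m$. Except with probability $o(1)$, it follows that $Z(I_{i^*})\ge\frac13ab\sqrt m\log m$. For large $m$, this gives $M(I_{i^*})\le-\frac13b^2\sqrt m\log m$, and therefore

$$Z(\hat I)\ge\tfrac17b^2\sqrt m\log m. \tag{3.2}$$

On the other hand, apply Lemma 2.2 to the members with $\pi(I)\le\gamma m$, taking $u=\theta$, $r=\gamma m$, $\delta=m^{-1/2}$ and the noise $\bar\xi$. On the event considered, $\|\bar\xi\|\le\sqrt m$, so all these members satisfy

$$|Z(I)|\le X+\sqrt{\gamma m},\qquad\mathbb EX^2\le C_k\gamma m\log^2m .$$

Choose $\gamma=\gamma(k)>0$ so small that $X\le\frac18b^2\sqrt m\log m$ with probability at least $0.99$. For large $m$, (3.2) then forces $\pi(\hat I)>\gamma m$. By (3.1),

$$L(\hat I)-L_*>\tfrac14\gamma b^2\sqrt m\log m$$

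with probability at least $1/(2e)-0.01-o(1)>1/10$. ∎

## 4. Application to deconvolution

Consider first two nested families $B_\sigma$ and $I_\alpha$, with parameters in countable sets. Composing the two cut–offs, as in Mair (1994), gives the template $\{B_\sigma\cap I_\alpha\}$. Keeping whatever either of them keeps gives $\{B_\sigma\cup I_\alpha\}$.

COROLLARY 4.1 *An infinite template $\{B_\sigma\cap I_\alpha\}$ is of type* (i) *or* (iii). *An infinite template $\{B_\sigma\cup I_\alpha\}$ is of type* (i) *or* (ii).

PROOF. In an omitting pattern of intersections, each cell has a part of positive measure outside one of the two factors of its member. Among three cells, the same factor would serve for two. The two values of that factor would then be incomparable, which is impossible. Taking complements excludes isolating patterns of size three for unions. ∎

Thus, for Gaussian noise of bounded covariance, two cut–offs can always be tuned jointly if they are combined by union. If they are composed, either cross–validation works for all noise of bounded covariance, or no method works for all such Gaussian noise.

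Smooth filters can be treated through their level sets. For $\lambda:S\to[0,1]$, define $M(\lambda)$, $Z(\lambda)$ and $W(\lambda)$ by replacing $1_I$ with $\lambda$, and put

$$L(\lambda)=\|\lambda\bar y-\theta\|^2,\qquad L^\circ(\lambda)=\|(1-\lambda)\theta\|^2+\|\lambda\bar\xi\|^2 .$$

Then $\mathbb EL^\circ(\lambda)$ is the integrated mean square error. Let $\hat\lambda$ minimize $M$, to within $\tau/n$, over the step filters $m^{-1}\sum_{i=1}^m1_{I_i}$ with $I_1\supset\dots\supset I_m$ in $\mathcal T$.

LEMMA 4.1 *There are absolute constants $c,C$ such that, on $\mathcal E(cm^{-3},t)$,*

$$L(\hat\lambda)\le(1+C/m)L^\circ(\lambda)+C(t+\tau/n)$$

*for every $\lambda$ whose level sets $\{\lambda\ge i/(m+1)\}$, $1\le i\le m$, belong to $\mathcal T$.*

PROOF. For a step filter, (2.5) remains valid and $L(I_i)\le m^2L^\circ(\lambda)$. Also,

$$L^\circ(\lambda)-L(\lambda)=2\langle\lambda(1-\lambda)\theta,\bar\xi\rangle=\frac2{m^2}\sum_{i<j}(Z(I_i)-Z(I_j)).$$

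Let $\lambda,\lambda'$ be step filters. On the given event, this difference, $W(\lambda)$ and $Z(\lambda)-Z(\lambda')$ are each at most $4cm^{-1}(L^\circ(\lambda)+L^\circ(\lambda')+t)$ in absolute value. For small $c$, the argument leading to (2.6) proves the assertion for step filters.

For general $\lambda$, the step filter $\lambda'$ formed from the stated level sets satisfies $\lambda'\le(1+1/m)\lambda$ and $1-\lambda'\le(1+1/m)(1-\lambda)$. Hence $L^\circ(\lambda')\le(1+1/m)^2L^\circ(\lambda)$. ∎

Now let $X_1,\dots,X_n$ be a sample from the density $p=w*f$. Assume that the characteristic function $\tilde w$ of the errors is positive and even. The sinc approximate identity gives the template of the sets $\{|s|\le1/\sigma,\ \tilde w(s)\ge\alpha\}$, with rational parameters.

If $\tilde w$ is nonincreasing on $[0,\infty)$, this template is nested. Otherwise, by continuity, there are arbitrarily long sequences $0<s_1<\dots<s_m$ along which $\tilde w$ increases strictly. Small neighbourhoods of these points are the cells of an isolating pattern, so the template is of type (iii). This rules out a guarantee based on (2.1) alone. It does not assert failure for the particular noise of deconvolution.

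In the monotone case, Theorem 2.2 applies to the reconstruction error. Let $\mathcal F$ be the unitary Fourier transform, and put

$$y_j(s)=\frac{e^{isX_j}}{\sqrt{2\pi}\,\tilde w(s)},\qquad\theta=\mathcal Ff,\qquad\hat f_\lambda=\mathcal F^*(\lambda\bar y),\qquad\Omega(T)=\int_0^T\tilde w(s)^{-2}ds .$$

Write $\hat f_T$ when $\lambda$ is the indicator of $[-T,T]$. Choose $\hat T$ among all $T\ge0$, and $\hat\lambda$ among all averages of $m$ such indicators, by minimizing $M$ to within $1/n$. Assume that

$$\int_1^\infty(\Omega'/\Omega)^2dT<\infty. \tag{4.1}$$

This holds if $\tilde w(s)\asymp|s|^{-a}$ at infinity, as for double exponential errors, and if $\tilde w(s)=\exp(-|s|^\gamma)$ with $\gamma<1/2$. It excludes Cauchy and Gaussian errors. Cross–validation of a bandwidth in deconvolution was studied earlier by Hesse (1999), and the monotone oracle for direct observations by Dalelane (2005). The following result needs no smoothness of $f$ and no restriction on the range of the search.

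THEOREM 4.1 *Let $\tilde w$ be positive, even, nonincreasing on $[0,\infty)$, and satisfy (4.1). Let $f\in L^2$, and let $p$ be bounded. For $0<\eta<1$ there are $m=m(\eta)$ and $C=C(\eta,w,\|p\|_\infty)$ such that, for every $n\ge2$, with probability at least $1-\eta$,*

$$\begin{aligned}\|\hat f_{\hat T}-f\|^2&\le(1+\eta)\inf_T\|\hat f_T-f\|^2+C/n,\\\|\hat f_{\hat\lambda}-f\|^2&\le(1+\eta)\inf_\lambda\mathbb E\|\hat f_\lambda-f\|^2+C/n.\end{aligned}$$

*The second infimum is over all even $\lambda:\mathbb R\to[0,1]$ which are nonincreasing on $[0,\infty)$. If $\mathcal Ff$ does not have compact support, then $\|\hat f_{\hat T}-f\|^2/\inf_T\|\hat f_T-f\|^2\to1$ in probability.*

PROOF. By Plancherel's theorem, (2.1) holds with $v=\|p\|_\infty\tilde w^{-2}$. Apply Theorem 2.2 to the intervals $I=[-T,T]$, with $\nu(I)=\Omega(T)/(\pi n)$, $\varepsilon\le1/24$ and $t=x/n$. By continuity, (2.8) extends from rational to real $T$.

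Define $T_i$ by $\Omega(T_i)=\pi2^ix$. Since $\Omega'$ is nondecreasing, the sum in (2.9) is at most

$$\pi\|p\|_\infty\sum_{i\ge0}\frac{\Omega'(T_i)}{\Omega(T_i)}\le2\pi\|p\|_\infty\int_{T_0}^\infty(\Omega'/\Omega)^2dT .$$

So (2.8) holds with probability at least $1-\eta$ if $x$ is large, independently of $n$.

Put $V(I)=n^{-2}\sum_j\|1_I\xi_j\|^2$, so that $N=V+\frac{n-1}nW$. Here $|\xi_j(s)|^2=|e^{isX_j}-\tilde p(s)|^2/(2\pi\tilde w(s)^2)$, and $|\tilde p|\le\tilde w\to0$. For large $x$, both $V(I)$ and $\mathbb EN(I)$ are therefore within $\varepsilon(\nu(I)+t)$ of $\nu(I)$, for every sample and every $I$. With (2.8), this gives

$$|N(I)-\nu(I)|\le4\varepsilon(\nu(I)+t). \tag{4.2}$$

Hence $\nu(I)\le2N(I)+t$, and $\mathcal E(3\varepsilon,t)$ holds. For small $\varepsilon$, the first inequality follows from (2.6), with the tolerance $1/n$ in place of $\tau/n$.

By (4.2), also $N(I)\le(1+C\varepsilon)\mathbb EN(I)+Ct$, with an absolute constant. Since $\lambda^2=\int_0^12z1_{\{\lambda\ge z\}}dz$, it follows that $L^\circ(\lambda)\le(1+C\varepsilon)\mathbb EL^\circ(\lambda)+Ct$ for all the stated $\lambda$ of finite risk. Lemma 4.1 gives the second inequality, on choosing first $m$ large and then $\varepsilon$ small.

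Finally, on the same event,

$$nL([-T,T])\ge n\int_{|s|>T}|\mathcal Ff|^2ds+\frac{\Omega(T)}{2\pi}-x .$$

If $\mathcal Ff$ does not have compact support, the infimum over $T$ of the right side tends to infinity with $n$. The term $C/n$ is then negligible, and $\eta$ is arbitrary. ∎

The second infimum in Theorem 4.1 includes all the estimators (3.7) of Mair (1994), whose filters are $e^{-\sigma^2s^2/2}1_{\{\tilde w\ge\alpha\}}$.
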